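# On the Label Complexity of Wasserstein Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le et al. quantify the label shift between two domains by the Wasserstein distance between the laws of their labeling functions. Evaluating it seems to require the target labeling function, which is the very object that domain adaptation cannot afford to learn. We prove that it does not. Suppose each domain is labeled by a softmax head on $d$ features, with logits bounded in mean square. Learning such a head takes order $d$ labels. We show that for *every* feature distribution, $o(d)$ labels and $O(d)$ unlabeled examples determine the whole law of the labeling function, and hence the label shift, to any fixed accuracy. For sub-Gaussian features, accuracy $\varepsilon$ costs $\sqrt d\,\varepsilon^{-2-o(1)}$ labels. Neither exponent of $d$ can be lowered, and the saving disappears if the head has one hidden layer. The distribution-free result rests on a general theorem: the average output of a bounded-depth network with spectrally bounded weights can be estimated from a vanishing fraction of its inputs.

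## 1 Introduction

Domain adaptation (DA) transfers a classifier from a source domain to a target domain where labels are scarce. Many methods align the representations of the two domains, and this can be harmful when the domains are labeled differently [1, 2]. Le et al. [1] express the obstruction by a label shift $LS(S,T)$, defined through optimal transport. It makes sense for disjoint supports and for unequal label sets, and it bounds from below the total loss of every domain-invariant classifier.

One would like to know this number before trying to adapt. The experiments in [1] obtain it from fully labeled data, either by treating the labels as deterministic or by training a classifier on each domain. The first route is biased when labels are noisy. The second solves the target problem first. The diagnostic is therefore useful only if it can be *measured* with fewer labels than the target classifier needs to be *learned*.

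**Contribution.** We settle this question for softmax heads on fixed features with bounded mean-square logits.

**1.** The label shift can be estimated from $o(d)$ labels with no assumption on the feature distribution (Theorem 1). The proof introduces *label recycling*, which imitates any number of independent runs of an estimator with the labels of two runs (Theorem 6).

**2.** For sub-Gaussian features, the label complexity is $\sqrt d/\varepsilon^2$ up to a factor $\varepsilon^{-o(1)}$ that does not depend on $d$ (Theorems 2 and 4).

**3.** Without a tail assumption, no bound $d^{1-c}$ holds at all accuracies. With two hidden ReLU units, order $d$ labels are necessary (Theorem 4).

**Related works.** The closest work is that of Kong and Valiant [3], who extend the regression results of Dicker [4]. For binary logistic labels and *Gaussian* features, they estimate the optimal classification error from a sublinear sample, with error $(\sqrt d/n)^{1/2}$ in the isotropic case. They list the Gaussian restriction among the shortcomings of their work. Chen, Liu and Mukherjee [5] estimate linear and quadratic functionals of generalized linear models. Their designs are Gaussian, or are built from independent coordinates with a delocalized coefficient vector. In both works the logit is exactly or asymptotically Gaussian, so its law is fixed by one or two numbers. Here that law is unknown and multivariate.

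For one-hot features, our problem is close to estimating a distribution up to relabeling, or a population of parameters [6, 7, 8]. Those methods use repeated observations of the same point, which general features do not provide. Ishida et al. [9] estimate the Bayes error directly, but from soft labels.

We borrow several ideas. Extrapolating in a noise level goes back to simulation-extrapolation [10], and analytic continuation is used for lossy population recovery in [11]. The analyticity we need is due to Stein [12]. Estimating polynomial approximations without bias, and proving lower bounds by moment matching, follow [13, 14]. Uniform control of low-dimensional projections in Wasserstein distance appears in [15].

## 2 Measuring Label Shift with Few Labels

### 2.1 Preliminaries

**Notation.** A domain is the law of a pair $(X,Y)$, where $X\in\mathbb R^d$ is a feature vector and $Y$ is a one-hot label with $M$ classes. The law of $X$ is $\mathbb P$. The labeling function is $f(x)=\mathbb E[Y\mid X=x]$, with values in the simplex $\mathcal Y_\Delta$, and $\mathbb P_f=f\#\mathbb P$ is its law. We write $|\cdot|$ for the Euclidean norm and $\mathcal W_1$ for the associated Wasserstein distance.

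Put $m=M-1$. For $u\in\mathbb R^m$, let $\sigma(u)\in\mathcal Y_\Delta$ be the softmax of $(u,0)$. A *softmax head* is a map $x\mapsto\sigma(\Theta x)$ with $\Theta\in\mathbb R^{m\times d}$. An intercept is a constant feature. The misspecification of a domain at level $B$ is
$$\delta_B=\inf\Big\{\big(2\,\mathbb E\,\mathrm{KL}(f(X)\,\|\,\sigma(\Theta X))\big)^{1/2}:\ \mathbb E|\Theta X|^2\le B^2\Big\}.$$
The constraint bounds the logits rather than the weights, so it is invariant under linear changes of the features. An estimator receives independent labeled and unlabeled examples. It does not know $\mathbb P$ and cannot choose which examples are labeled.

### 2.2 Background on label shift

By [1, Proposition 2],
$$LS(S,T)=\mathcal W_{d_Y}(\mathbb P_{f^S},\mathbb P_{f^T}).$$
We take this as the definition, which also covers distributions with atoms. The cost $d_Y$ may be any Lipschitz function on $\mathcal Y_\Delta\times\mathcal Y_\Delta$, such as $\|y-y'\|_p^p$. By the gluing lemma,
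$$\big|\mathcal W_{d_Y}(\hat{\mathbb P}^S,\hat{\mathbb P}^T)-LS(S,T)\big|\le C\big(\mathcal W_1(\hat{\mathbb P}^S,\mathbb P_{f^S})+\mathcal W_1(\hat{\mathbb P}^T,\mathbb P_{f^T})\big).\tag{1}$$
It is therefore enough to estimate $\mathbb P_f$ in each domain separately.

### 2.3 Label complexity of label shift

**Theorem 1 (arbitrary features).** *Fix $M\ge2$, $B\ge1$ and $\varepsilon,\alpha\in(0,1)$. There are $C=C(M,B,\varepsilon)$ and $d_0=d_0(M,B,\varepsilon,\alpha)$ with the following property. For each $d\ge d_0$, some estimator $\hat{\mathbb P}$ uses at most $\alpha d$ labeled and $Cd$ unlabeled examples and satisfies, for every domain,*
$$\mathbb E\,\mathcal W_1(\hat{\mathbb P},\mathbb P_f)\le\varepsilon+\delta_B .$$

**Theorem 2 (sub-Gaussian features).** *Consider the domains such that*

*(A1) $\|\langle v,X\rangle\|_{L^p}\le\kappa\sqrt p\,\|\langle v,X\rangle\|_{L^2}<\infty$ for all $v\in\mathbb R^d$ and $p\ge2$;*

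*(A2) the population cross-entropy over softmax heads has a minimizer $h=\sigma(\Theta^*\,\cdot)$ with $\mathbb E|\Theta^*X|^2\le B^2$.*

*There is $C=C(M,\kappa,B)$ such that, for all $d$ and all $\varepsilon\le 1/100$, some estimator uses at most*
$$\frac{\sqrt d}{\varepsilon^2}\exp\!\big(C(\log\log(1/\varepsilon))^2\big)$$
*labeled and $d\,\varepsilon^{-C}$ unlabeled examples, and satisfies $\mathbb E\,\mathcal W_1(\hat{\mathbb P},\mathbb P_h)\le\varepsilon$ on all these domains.*

Under (A2), Pinsker's inequality gives $\mathcal W_1(\mathbb P_h,\mathbb P_f)\le\delta_B$. Thus (1) yields the following.

**Corollary 3.** *Apply either theorem in each domain and set $\widehat{LS}=\mathcal W_{d_Y}(\hat{\mathbb P}^S,\hat{\mathbb P}^T)$. Then*
$$\mathbb E|\widehat{LS}-LS(S,T)|\le C(d_Y)\,(\varepsilon+\delta_B^S+\delta_B^T).$$

The two domains may have different feature spaces and different label sets, with missing classes padded by zeros. The corollary thus covers the closed-set, partial-set, open-set and universal settings. When $d_Y$ is a metric, [1, Theorem 4] turns $\widehat{LS}$ into an estimated lower bound on the total loss of all domain-invariant classifiers. The same $\hat{\mathbb P}$ also estimates every Lipschitz statistic of $f(X)$, including the Bayes risk for every bounded cost matrix.

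**Theorem 4 (lower bounds).** *Let $M=2$, $d_Y(y,y')=\|y-y'\|_1$ and $f^S\equiv(\frac12,\frac12)$, and let the target feature distribution be known. There are absolute constants $c,C>0$ such that, for $\varepsilon\le c$, estimating $LS(S,T)$ with expected error less than $\varepsilon$ requires at least*

*(i) $c\sqrt d/\varepsilon^2$ target labels, for standard Gaussian features and softmax heads with $B=1$;*

*(ii) $d^{1-C\varepsilon}$ target labels when $d\ge d_0(\varepsilon)$, for one-hot features and softmax heads with $B=2$;*

*(iii) $c\,d/\varepsilon^2$ target labels, for standard Gaussian features and heads with two hidden ReLU units.*

For comparison, learning a head takes order $d$ labels even for Gaussian features. Indeed, approximating a random weight vector in $\{\pm d^{-1/2}\}^d$ requires order $d$ bits, and each binary label gives at most one. So Theorems 1 and 2 recover the law of $f(X)$ at sample sizes where $f$ itself cannot be learned.

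## 3 Label Shift Estimation via Label Recycling

### 3.1 Motivation theorem for our approach

A *field* is an array $u=(u_1,\dots,u_N)$ whose entries are vectors of a common dimension, called the number of channels. We put $\|u\|_N^2=N^{-1}\sum_i|u_i|^2$.

**Definition 5.** A *network* maps an input field to an output field through finitely many operations of two kinds:

(a) apply a linear map of operator norm at most $K$ to the concatenation of fields already computed;

(b) apply, at every site of a computed field, a bounded $C^2$ function with bounded first and second derivatives.

Its *architecture* consists of $K$, the order of the operations, the channel numbers and the functions in (b). It includes neither $N$ nor the linear maps.

A *sketch of rate $\eta$* is a random vector $w$ with finitely many values and $\Pr(w\neq0)\le\eta$. For independent copies $w_1,\dots,w_N$ and a field $y$, we write $w\otimes y=(w_i\otimes y_i)_{i\le N}$.

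Computing $w\otimes y$ requires $y_i$ only at the sites where $w_i\ne0$.

**Theorem 6.** *For every architecture and all $\varepsilon,\eta\in(0,1)$, there are a sketch of rate $\eta$ and a constant $C$ with the following property. For every $N$ and every network $U$ with this architecture, some function $F$ satisfies*
$$\mathbb E\Big|F(w\otimes y)-\frac1N\sum_iU(y)_i\Big|\le\varepsilon+\frac C{\sqrt N}\qquad\text{whenever }\max_i|y_i|\le1 .$$

The difficulty is that a linear map can turn a bounded field into a heavy-tailed one, so activations cannot be replaced by polynomials. Suppose instead that we have a nearly unbiased but very noisy estimator of a field. Averaging $j$ independent runs before the activation would remove the noise, at $j$ times the label cost.

We let the $j$ runs share their sample, except that each redraws a fraction $1-e^{-t}$ of it. For $t\le1/j$ this costs at most two runs. Independent runs correspond to $t=\infty$. For trigonometric activations, the expected output is bounded and holomorphic in $t$ on a sector that does not depend on $N$. We can therefore extrapolate from the cheap values of $t$ to the expensive one. The extrapolation weights are large but do not depend on $N$, and the final average over sites removes the variance they create.

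### 3.2 Estimation procedure

**Arbitrary features.** Pool $N=O(d)$ examples, a few of them labeled. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the column space of the feature matrix, acting on each channel. Let $y_i$ consist of the first $m$ coordinates of $Y_i$, and put $a(u)=\log(1+\sum_ke^{u_k})$. With all the labels, we could fit a head by
$$z^0=0,\qquad z^{t+1}=z^t+\Pi\big(y-\nabla a(z^t)\big).\tag{2}$$
A smoothed histogram of the predictions after a fixed number of steps is the average output of a network. We estimate it by Theorem 6.

**Sub-Gaussian features.** The head depends on the labels only through $\mu=\mathbb E[yX^\top]$. The unlabeled data select a sub-Gaussian surrogate for $\mathbb P$. A polynomial version of Newton's method then expresses the smoothed densities of the logits as polynomials in $\mu$. Their $j$-th derivatives grow with the dimension only like $d^{j/4}$, so U-statistics estimate them from about $\sqrt d$ labels.

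## 4 Conclusion

For softmax heads with bounded mean-square logits, the Wasserstein label shift is cheaper to measure than the target classifier is to learn, whatever the feature distribution.

Three limitations remain. The threshold $d_0$ in Theorem 1 is enormous, and we do not determine the best distribution-free saving at a fixed accuracy. Theorem 2 leaves a factor $\varepsilon^{-o(1)}$, and we have no efficient way to select its surrogate. Finally, we do not know whether Theorem 1 holds without a bound on the logits.

## References

[1] T. Le, D. Do, T. Nguyen, H. Nguyen, H. Bui, N. Ho, D. Phung. On label shift in domain adaptation via Wasserstein distance. arXiv:2110.15520.

[2] H. Zhao, R. Tachet des Combes, K. Zhang, G. Gordon. On learning invariant representations for domain adaptation. ICML, 2019.

[3] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

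[4] L. Dicker. Variance estimation in high-dimensional linear models. Biometrika, 2014.

[5] X. Chen, L. Liu, R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

[6] G. Valiant, P. Valiant. Estimating the unseen. STOC, 2011.

[7] Y. Han, J. Jiao, T. Weissman. Local moment matching. COLT, 2018.

[8] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.

[9] T. Ishida, I. Yamane, N. Charoenphakdee, G. Niu, M. Sugiyama. Is the performance of my deep network too good to be true? arXiv:2202.00395.

[10] J. Cook, L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. JASA, 1994.

[11] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.

[12] E. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton, 1970.

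[13] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.

[14] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.

[15] J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. Bernoulli, 2022.

[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

---

# Supplement

Appendix A lists notation and standard tools. Appendix B proves Theorems 6 and 1. Appendix C proves Theorems 2 and 4.

## A Notations and definitions

For matrices and tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_{op}$ is the operator norm. The Schatten 4-norm of a linear map is $\|G\|_{S_4}=\|GG^*\|^{1/2}$. The function $a$ is convex, with $|\nabla a|\le1$ and $0\prec\nabla^2a\preceq I$. Its gradient consists of the first $m$ coordinates of $\sigma$, and $\sigma$ is 1-Lipschitz.

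We use four standard facts.

- **Stein interpolation.** Let $A_\zeta$ be a bounded holomorphic family of operators on a finite probability space, for $0\le\operatorname{Re}\zeta\le1$. If $A_\zeta$ contracts $L^\infty$ when $\operatorname{Re}\zeta=0$ and contracts $L^2$ when $\operatorname{Re}\zeta=1$, then $A_{2/p}$ contracts $L^p$ for $p\ge2$.
- **Gradient descent.** If $\Phi$ is convex with 1-Lipschitz gradient, then $J$ unit steps from $0$ give $\Phi(z^J)\le\Phi(z)+|z|^2/(2J)$ for every $z$. Each step is a nonexpansive map.
- **Covariance estimation** [16, Theorem 5.39]. Under (A1), the empirical second-moment matrix of at least $C(\kappa)(d+\log(1/\varepsilon))$ examples lies between $\frac12\mathbb EXX^\top$ and $2\,\mathbb EXX^\top$ with probability at least $1-\varepsilon$.
- **Moment matching** [13, 14]. For every even $D\ge2$, there are two probability measures on $[-\frac12,\frac12]$ with the same first $D$ moments whose means of $|\theta|$ differ by at least $c/D$.

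## B Proofs of the key results

### B.1 Useful lemmas

Let $w_1,\dots,w_N$ be independent copies of a sketch. For a function $h$ of them, let $R_th$ be its conditional expectation after each $w_i$ is independently redrawn with probability $1-e^{-t}$. For an integer $j\ge3$, put $\Sigma_j=\{t\ne0:|\arg t|<\pi/j\}$.

**Lemma 7.** *Let $h$ be complex-valued with $|h|\le1$. Then $g(t)=\mathbb E[(R_th)^j]$ extends to an entire function with $|g|\le1$ on $\Sigma_j$. Moreover, $|g(t)-(\mathbb Eh)^j|\le je^{-t}$ for $t>0$.*

*Proof.* We have $R_t=e^{-t\mathcal L}$, where $\mathcal L=\sum_i(I-\mathbb E_{w_i})$ is self-adjoint with spectrum in $\{0,\dots,N\}$. Its kernel consists of the constants. So $R_t$ is entire in $t$, contracts $L^2$ for $\operatorname{Re}t\ge0$, and contracts $L^\infty$ for $t>0$.

For $t=re^{\mathrm i\theta}\in\Sigma_j$, apply Stein interpolation to $A_\zeta=R_{r\exp(\mathrm i\theta j\zeta/2)}$, as in [12, Chapter III]. It shows that $R_t$ contracts $L^j$, so $|g(t)|\le1$. For $t>0$,
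$$|g(t)-(\mathbb Eh)^j|\le j\|R_th-\mathbb Eh\|_{L^2}\le je^{-t}.\qquad\square$$

**Lemma 8.** *Given $j\ge3$ and $t_*,\gamma>0$, there are finitely many $t_k\in(0,1/j]$ and real numbers $b_k$ such that every bounded holomorphic $g$ on $\Sigma_j$ satisfies*
$$\Big|\sum_kb_k\,g(t_k)-g(t_*)\Big|\le\gamma\sup_{\Sigma_j}|g| .$$

*Proof.* The map $\zeta(t)=\frac{(2jt)^{j/2}-1}{(2jt)^{j/2}+1}$ sends $\Sigma_j$ conformally onto the unit disc. It sends the positive axis onto $(-1,1)$ and $1/(2j)$ to $0$. Normalize $\sup|g|=1$ and write $g=\sum_r g_r\zeta^r$, so that $|g_r|\le1$.

Since $|\zeta(t_*)|<1$, a partial sum of fixed length approximates $g(t_*)$ within $\gamma/2$. Replace each coefficient in that sum by a finite difference quotient at $\zeta=0$ with a small real step. By Cauchy's estimates, the resulting error tends to zero with the step, uniformly in $g$. For a small step, all the nodes correspond to points of $(0,1/j]$. $\square$

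**Lemma 9.** *Let $U$ be a network, and let the input field $v$ have independent entries with $|v_i|\le C_0$. Then each channel of $N^{-1}\sum_iU(v)_i$ has variance at most $C/N$, where $C$ depends only on $C_0$ and the architecture.*

*Proof.* Let $v'$ be an independent copy of $v$. For a field $u$ computed by the network, let $\delta^i$ be its change when $v_i$ alone is replaced by $v_i'$. Let $\Delta$ be the matrix with columns $\delta^1,\dots,\delta^N$. We claim that $\|\Delta\|_{op}\le C$ for every computed field, with respect to the unnormalized Euclidean norms.

For the input, the columns are bounded and have disjoint supports. Operation (a) clearly preserves the claim. After operation (b) with function $\varphi$, the change at site $k$ is
$$\nabla\varphi(u_k)\,\delta^i_k+r^i_k,\qquad |r_k^i|\le C|\delta_k^i|^2 .$$
The first term is a bounded block-diagonal matrix times $\Delta$. The matrix $(|\delta_k^i|^2)_{k,i}$ has row and column sums at most $C\|\Delta\|_{op}^2$. By Schur's test, $(r^i_k)$ has bounded operator norm. This proves the claim.

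A channel average is an inner product with a vector $b$ such that $|b|^2=1/N$. The Efron–Stein inequality bounds its variance by $\frac12\mathbb E|\Delta^\top b|^2\le C/N$. $\square$

### B.2 Proof of Theorem 6

We prove the following by induction on the operations.

**Claim.** *Let $u=u(y)$ be a computed field, and let $\varepsilon,\eta\in(0,1)$. There are a sketch of rate $\eta$ and a network $V$ such that*
$$\|\mathbb EV(w\otimes y)-u(y)\|_N\le\varepsilon\qquad\text{whenever }\max_i|y_i|\le1.$$
*The sketch and the architecture of $V$ depend only on $\varepsilon$, $\eta$ and the original architecture.*

The theorem follows by averaging the output of $V$ over the sites and applying Lemma 9. Note that on bounded inputs, every field of a network is bounded in $\|\cdot\|_N$ in terms of the architecture and the input bound.

For the input field, let $w=1/\eta$ with probability $\eta$ and $w=0$ otherwise. For operation (a), apply the claim to each argument with smaller $\varepsilon$ and $\eta$. Then concatenate the sketches, whose rates add, and apply the same linear map.

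It remains to pass from $u$ to $\varphi(u)$. We have $\|u\|_N\le C_0$, where $C_0$ depends only on the architecture. We make four choices, in order.

**Step 1: the activation.** Choose a real trigonometric polynomial $\tilde\varphi(x)=\sum_\omega c_\omega e^{\mathrm i\langle\omega,x\rangle}$ such that
$$\|\tilde\varphi(u)-\varphi(u)\|_N\le\varepsilon\qquad\text{whenever }\|u\|_N\le C_0.$$
To obtain it, cut $\varphi$ off continuously outside a ball of large radius $r$, periodize, and take a Fejér mean. The result is bounded by $\|\varphi\|_\infty$ and is uniformly close to $\varphi$ on the ball. At most a fraction $C_0^2/r^2$ of the entries of $u$ lie outside the ball. Let $L\ge1$ bound both $\sum_\omega|c_\omega|$ and the Lipschitz constant of $\tilde\varphi$.

**Step 2: the previous estimator.** By induction, take a sketch of rate $\eta/2$ and a network $V$ that estimates $u$ with bias at most $\varepsilon/L$. Its output satisfies $\|V\|_N\le C_1$, where $C_1$ does not depend on $N$, on $y$ or on the linear maps.

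**Step 3: the number of runs.** Choose $j\ge3$ with $LC_1/\sqrt j\le\varepsilon$. If $\bar V_\infty$ is the average of $j$ independent copies of $V(w\otimes y)$, then
$$\|\mathbb E\tilde\varphi(\bar V_\infty)-\tilde\varphi(u)\|_N\le L\,\mathbb E\|\bar V_\infty-u\|_N\le2\varepsilon.\tag{3}$$

**Step 4: recycling.** At each site, independently, draw copies $w^0,w^1,\dots,w^j$ of the sketch and standard exponential variables $E_1,\dots,E_j$, all independent. For $1\le l\le j$, put $w^{l,t}=w^l$ if $E_l\le t$, and $w^{l,t}=w^0$ otherwise. Define
$$\bar V_t=\frac1j\sum_{l=1}^jV(w^{l,t}\otimes y).$$
Given $w^0$ at all sites, the $j$ summands are independent and identically distributed. Hence, at site $i$,
$$\mathbb E\tilde\varphi(\bar V_t)_i=\sum_\omega c_\omega\,\mathbb E\big[(R_th_{i,\omega})^j\big],\qquad h_{i,\omega}=\exp\big(\mathrm i\langle\omega,V(w\otimes y)_i\rangle/j\big).$$
Also $\mathbb E\tilde\varphi(\bar V_\infty)_i=\sum_\omega c_\omega(\mathbb Eh_{i,\omega})^j$.

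Choose $t_*$ with $Lje^{-t_*}\le\varepsilon$, and take $t_k,b_k$ from Lemma 8 with $\gamma=\varepsilon/L$. Set
$$V'=\sum_kb_k\,\tilde\varphi(\bar V_{t_k}).$$
Lemmas 7 and 8 give $|\mathbb EV'_i-\mathbb E\tilde\varphi(\bar V_\infty)_i|\le2\varepsilon$ at every site. Together with (3) and Step 1, this gives $\|\mathbb EV'-\varphi(u)\|_N\le5\varepsilon$.

Finally, $V'$ is a network applied to $W\otimes y$, where $W=(w^{l,t_k})_{l,k}$ takes finitely many values. If $W\ne0$, then either $w^0\ne0$, or $E_l\le1/j$ and $w^l\ne0$ for some $l$. Therefore
$$\Pr(W\ne0)\le\frac\eta2+j\cdot\frac1j\cdot\frac\eta2=\eta .$$
Neither $W$ nor the architecture of $V'$ depends on $N$ or on the linear maps. Rescaling $\varepsilon$ completes the induction. $\square$

### B.3 Proof of Theorem 1

We prove the bound $\delta_B+C\varepsilon$ and then rescale $\varepsilon$. Put $J=\lceil B^2/\varepsilon^2\rceil$ and $N=\lceil J^2d/\varepsilon^2\rceil$. Consider $N$ independent examples $(X_i,Y_i)$ and the iterates (2).

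**The fit with all labels.** Let $\bar f_i=\mathbb E[y_i\mid X_i]$, and define $\bar z^t$ by (2) with $\bar f$ in place of $y$. This is gradient descent, on the range of $\Pi$ with norm $\|\cdot\|_N$, for
$$\Phi(z)=\frac1N\sum_i\mathrm{KL}\big(f(X_i)\,\|\,\sigma(z_i)\big).$$
This function is convex with 1-Lipschitz gradient. Compare with $z=(\Theta X_i)_i$ for any $\Theta$ allowed in the definition of $\delta_B$, and take expectations. We obtain $2\,\mathbb E\Phi(\bar z^J)\le\delta_B^2+B^2/J$. By Pinsker's and Jensen's inequalities,
$$\mathbb E\,\frac1N\sum_i|f(X_i)-\sigma(\bar z_i^J)|\le\delta_B+\varepsilon .$$

Gradient steps are nonexpansive, so $\|z^J-\bar z^J\|_N\le J\|\Pi(y-\bar f)\|_N$. Given the features, the vectors $y_i-\bar f_i$ are independent and centered, with second moments at most 1. Hence
$$\mathbb E\|\Pi(y-\bar f)\|_N^2\le\frac{\operatorname{tr}\Pi}N\le \frac dN,$$
and so $\mathbb E\|z^J-\bar z^J\|_N\le\varepsilon$.

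The simplex is compact, so the empirical law of the $f(X_i)$ converges to $\mathbb P_f$ in expected $\mathcal W_1$, uniformly over domains. Thus for large $d$, the empirical law $\nu$ of the points $\sigma(z_i^J)$ satisfies
$$\mathbb E\,\mathcal W_1(\nu,\mathbb P_f)\le\delta_B+3\varepsilon.$$

**The histogram.** Take a smooth partition of unity $\psi_1,\dots,\psi_r$ on the simplex, with $\psi_k$ supported within $\varepsilon$ of a point $p_k\in\mathcal Y_\Delta$. The measure with mass $\int\psi_k\,d\nu$ at $p_k$ is within $\varepsilon$ of $\nu$ in $\mathcal W_1$. These masses are the average output of the network
$$y\mapsto\big(\psi_k(\sigma(z_i^J))\big)_{i\le N,\;k\le r},$$
whose architecture depends only on $M$, $B$ and $\varepsilon$.

Apply Theorem 6 conditionally on the $N$ examples, with accuracy $\varepsilon/r$ and rate $\eta=\alpha\varepsilon^2/(4J^2)$. For large $d$, it estimates the masses with expected $\ell_1$ error at most $2\varepsilon$. Replacing the estimate by an $\ell_1$-nearest probability vector at most doubles the error. This defines $\hat{\mathbb P}$.

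**The label budget.** The sketch does not depend on the data, so we may draw $w_1,\dots,w_N$ first. Place labeled examples at the sites with $w_i\ne0$, and unlabeled examples at the other sites. The resulting pool is an independent sample, and it is independent of the sketch.

We have $2\eta N\le\alpha d$. By Chebyshev's inequality, more than $2\eta N$ labels are needed with probability at most $1/(\eta N)$, which is at most $\varepsilon$ for large $d$. In that event we output an arbitrary law. $\square$

## C Proofs of the remaining results

### C.1 Proof of Theorem 2

Here constants depend only on $M$, $\kappa$ and $B$. We may assume that $\varepsilon$ is below a small constant and prove the bound $C\varepsilon$. Put $\ell=\lceil\log(1/\varepsilon)\rceil$, $\ell'=\ell/(\ell-1)$ and $R=2B+1$.

Fix an even Schwartz probability density $k$ on $\mathbb R^m$ whose Fourier transform is smooth and supported in the unit ball. Write $k_s=s^{-m}k(\cdot/s)$. Integration by parts on the Fourier side gives
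$$\|\nabla^rk_s(u)\|\le(C/s)^r\,\bar k_s(u)\quad(r\ge0),\qquad \bar k_s(u)=Cs^{-m}(1+|u/s|^2)^{-m}.\tag{4}$$

Let $\mathcal P$ be the class of laws that satisfy (A1) and $\frac12I\preceq\mathbb Exx^\top\preceq2I$. Let $x,x'$ be independent with law $\mathbb Q\in\mathcal P$. For $p\ge2$ and matrices $V,A$ of compatible sizes,
$$\|Vx\|_{L^p}\le C\sqrt p\,\|V\|,\qquad\|x^\top Ax'\|_{L^p}\le Cp\,\|A\|.\tag{5}$$
The first bound follows from Minkowski's inequality. The second follows from the first by conditioning on $x'$.

Put $L(\Theta)=\mathbb E_{\mathbb Q}[\nabla a(\Theta x)x^\top]$ and $H=DL$. By (5), $H$ is $C$-Lipschitz. There is a constant $\lambda>0$ such that
$$\lambda I\preceq H(\Theta)\preceq2I\qquad\text{for }\|\Theta\|\le2R.\tag{6}$$
Indeed, for a large constant $r$, (5) gives $\mathbb E|Vx|^2\mathbf 1_{|\Theta x|\le r}\ge\|V\|^2/4$, and $\nabla^2a$ is uniformly positive definite on the ball of radius $r$.

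**Lemma 10 (surrogate).** *From $d\varepsilon^{-C}$ unlabeled examples we can find, with probability at least $1-C\varepsilon$, coordinates in which $\mathbb P\in\mathcal P$, and a law $\mathbb Q\in\mathcal P$, with the following property. The equation $L(\Theta)=\mu:=\mathbb E[yX^\top]$ has a solution $\Theta^\circ$ with $\|\Theta^\circ\|\le R$ and $\mathcal W_1(\Theta^\circ\#\mathbb Q,\Theta^*\#\mathbb P)\le C\varepsilon$.*

*Proof.* Whiten with a first batch, restricting to its span. Covariance estimation gives $\mathbb P\in\mathcal P$, and then $\|\Theta^*\|\le2B$. Let $\mathbb P_N$ be the empirical law of a second batch. Its second-moment matrix is at most $4I$ with probability at least $1-\varepsilon$. Define
$$\mathcal D(\mathbb P,\mathbb P')=\sup_{\|\Theta\|\le R}\mathcal W_1(\Theta\#\mathbb P,\Theta\#\mathbb P').$$

Put $\gamma=\varepsilon^2$. In the dual formula for $\mathcal D(\mathbb P,\mathbb P_N)$, we may compose each test function with the projection onto the ball of radius $1/\gamma$. We may then restrict $\Theta$, and the test functions vanishing at $0$, to $\gamma$-nets. By the second-moment bounds, these changes cost $C\gamma$. The nets have logarithmic size at most $d\gamma^{-C}$, and the test functions are bounded by $1/\gamma$. So for $N\ge d\varepsilon^{-C}$, Hoeffding's inequality gives $\mathcal D(\mathbb P,\mathbb P_N)\le C\gamma$ with probability at least $1-C\varepsilon$.

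Choose $\mathbb Q$ from a countable $\mathcal D$-dense subset of $\mathcal P$ so as to minimize $\mathcal D(\mathbb Q,\mathbb P_N)$ within $\gamma$. Then $\mathcal D(\mathbb P,\mathbb Q)\le C\varepsilon^2$.

Since $a$ is 1-Lipschitz, the convex functions $\mathbb Ea(\Theta x)-\langle\mu,\Theta\rangle$ under $\mathbb P$ and under $\mathbb Q$ differ by at most $C\varepsilon^2$ on $\|\Theta\|\le R$. The first is minimized at $\Theta^*$ and is strongly convex by (6). So the second is larger on a sphere of radius $C'\varepsilon$ around $\Theta^*$ than at its center. It therefore has a minimizer $\Theta^\circ$ inside that sphere, and the claims follow. $\square$

From now on we condition on the unlabeled data and on this event. Expectations over $x$ refer to $\mathbb Q$.

**Lemma 11 (polynomial approximation).** *The following hold uniformly for $U=\Theta x$ with $\|\Theta\|\le2R$.*

*(i) Suppose $\|\nabla^rg\|_\infty\le A\Omega^r$ for all $r\ge0$, and let $q$ be the Taylor polynomial of $g$ at $0$ of degree $D$. Then for all $r\ge0$,*
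$$\|\nabla^r(g-q)(U)\|_{L^8}\le A(2\Omega)^r\,2^{-D}e^{C\Omega^2}.$$

*(ii) Some polynomial map $q$ of degree at most $C\ell^2$ satisfies $\|\nabla^r(q-\nabla a)(U)\|_{L^8}\le C\varepsilon$ for $r=0,1$, and $\|\nabla^rq(U)\|_{L^8}\le C(C\ell)^r$ for all $r$.*

*Proof.* (i) The case $r>D$ is immediate. Otherwise put $j=D+1-r$. The remainder is at most $A\Omega^r(\Omega|U|)^j/j!$. By (5), its $L^8$ norm is at most
$$A\Omega^r2^{-j}(C\Omega^2/j)^{j/2}\le A\Omega^r2^{-j}e^{C\Omega^2}.$$

(ii) The map $\nabla a$ is holomorphic and bounded on $\{\|\operatorname{Im}u\|_\infty\le1\}$, so $\|\nabla^{r}\nabla a\|_\infty\le C^{r+1}r!$. Let $\mathcal K$ be convolution with $k_{1/\Omega}$. It commutes with derivatives, and $\|(I-\mathcal K)v\|_\infty\le C\|\nabla v\|_\infty/\Omega$.

Take $\Omega=C'\ell$ with $C'$ large, and put $g=\nabla a-(I-\mathcal K)^\ell\nabla a$. Then $g-\nabla a$ and its first derivative are at most $e^{-\ell}\le\varepsilon$. Also $g=\mathcal Kv$, where $v=\sum_{i<\ell}(I-\mathcal K)^i\nabla a$ is bounded by $C$. Hence (4) gives $\|\nabla^rg\|_\infty\le C(C\ell)^r$. Apply (i) with $D=C\ell^2$. $\square$

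The next lemma is the source of the square root.

**Lemma 12.** *Let $G_1,\dots,G_r$ be linear maps from Euclidean spaces into $\mathbb R^{m'\times d}$, where $m'\le2m$. Let $b(x)$ be an $r$-linear map on $\mathbb R^{m'}$, and define the linear map $\tau(x)$ by*
$$\tau(x)(h_1\otimes\dots\otimes h_r)=b(x)\big[(G_1h_1)x,\dots,(G_rh_r)x\big].$$

*(i) If $b$ is scalar-valued, then $\|\mathbb E\tau(x)\|\le\|b\|_{L^{\ell'}}(C\ell r)^{r/2}\prod_l\|G_l\|_{S_4}$.*

*(ii) If $b$ takes values in $\mathbb R^m$, then the map $\mathcal Th=\mathbb E[(\tau(x)h)x^\top]$ satisfies $\|\mathcal T\|_{S_4}\le\|b\|_{L^4}(Cr)^{r/2}\prod_l\|G_l\|_{S_4}$.*

*Proof.* Write $g_l(x)h=(G_lh)x$. The entries of $g_l(x)g_l(x')^*$ have the form $x^\top Ax'$, where $A$ runs over the $d\times d$ blocks of $G_lG_l^*$. By (5), this matrix has $L^p$ norm at most $Cp\|G_l\|_{S_4}^2$. The kernel $W(x,x')=\tau(x)\tau(x')^*$ satisfies
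$$\|W(x,x')\|\le\|b(x)\|\,\|b(x')\|\prod_l\|g_l(x)g_l(x')^*\|.$$
For (i), we have $\|\mathbb E\tau\|^2=\mathbb EW$. Apply Hölder's inequality with exponents $\ell',\ell r,\dots,\ell r$.

For (ii), we have $\mathcal T\mathcal T^*=\mathbb E[W\otimes xx'^\top]$. Since $\mathbb E(x^\top Ax')^2\le4\|A\|^2$, duality gives $\|\mathcal T\mathcal T^*\|\le2\|W\|_{L^2}$. Apply Hölder's inequality with exponents $4,4r,\dots,4r$. $\square$

For a matrix-valued polynomial map $G$, write $G(\mu+h)=\sum_jG_jh^{\otimes j}$ with symmetric coefficients. For a radius $\rho>0$, define the seminorm
$$[G]=\sum_{j\ge1}\rho^j\|G_j\|_{S_4}.$$
The identity map has seminorm $\iota=\rho(md)^{1/4}$. Symmetrizing a coefficient does not increase its norm.

For a polynomial map $q$, put $L_q(\Theta)=\mathbb E[q(\Theta x)x^\top]$. Suppose that $\|\nabla^rq(G(\mu)x)\|_{L^4}\le\Omega^r$ for $r\ge2$, and that $\Omega[G]\le c$. Expanding $q$ around $G(\mu)x$ and applying Lemma 12(ii) gives
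$$\big[L_q\circ G-DL_q(G(\mu))\,G\big]\le\sum_{r\ge2}\frac{(Cr)^{r/2}}{r!}\big(\Omega[G]\big)^r\le C\big(\Omega[G]\big)^2.\tag{7}$$

**Lemma 13 (polynomial inverse).** *There are $\Lambda\le\exp(C\log^2\ell)$ and a polynomial map $G$ of degree at most $\Lambda$, constructed without knowing $\mu$, such that $\|G(\mu)-\Theta^\circ\|\le C\varepsilon$ and $[G]\le1$ for $\rho=\Lambda^{-1}d^{-1/4}$.*

*Proof.* Take $q$ from Lemma 11(ii). On $\|\Theta\|\le2R$, we have $\|L_q-L\|\le C\varepsilon$ and $\|DL_q-H\|_{op}\le C\varepsilon$. Hence $\|I-\frac12DL_q\|_{op}\le1-\lambda/4$ there.

A *stage of length $J$* maps $\Theta$ to $\Theta^+=\Theta+V_J$, where
$$V_0=0,\qquad V_{i+1}=V_i+\tfrac12\big(\mu-L_q(\Theta)-DL_q(\Theta)V_i\big).$$
Starting from $0$, run a large constant number of stages of length 1. Then run $\lceil\log_2\ell\rceil$ stages of length $\lceil4\ell/\lambda\rceil$. The result, as a function of $\mu$, is $G$. There are $n_0\le C\log\ell$ stages, and each multiplies the degree bound by at most $C\ell^3$. This gives the bound on the degree.

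*Accuracy.* Put $e=\|\Theta-\Theta^\circ\|$. By (6), a stage of length 1 gives $e^+\le(1-\lambda/2)e+C\varepsilon$. In a long stage, the error $E_i=\Theta+V_i-\Theta^\circ$ satisfies
$$E_{i+1}=\big(I-\tfrac12DL_q(\Theta)\big)E_i+\tfrac12\big(\mu-L_q(\Theta)-DL_q(\Theta)(\Theta^\circ-\Theta)\big).$$
The last term is $O(e^2+\varepsilon)$, so $e^+\le C_1(e^2+\varepsilon)$ for some $C_1\ge1$.

The short stages bring $\xi=2C_1e$ below $1/3$. Each long stage then gives $\xi^+\le\max(\xi^2,4C_1^2\varepsilon)$. So the final error is at most $C\varepsilon$. Throughout, $e\le R$ and $\|V_i\|\le C$.

*Seminorm.* We have $L_q(\Theta)+DL_q(\Theta)V=L_{\tilde q}(\Theta,V)$, where $\tilde q(u,v)=q(u)+\nabla q(u)v$. By Lemma 11(ii) and (5), $\|\nabla^r\tilde q(\Theta x,V_ix)\|_{L^4}\le(C\ell^2)^r$ for $r\ge1$.

The derivative of the recursion in $V_i$ is a contraction, and its derivative in $\Theta$ has norm at most $C\ell^2$. Thus (7) gives
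$$[V_{i+1}]\le[V_i]+\beta+C\ell^4\big([\Theta]+[V_i]\big)^2,\qquad\beta:=\iota+C\ell^2[\Theta],$$
as long as $\ell^2([\Theta]+[V_i])\le c$. If $\beta\le c'\ell^{-6}$, induction gives $[V_i]\le2i\beta$ throughout the stage. Then
$$[\Theta^+]+\iota\le C\ell^3([\Theta]+\iota).$$
If $\iota\le(C'\ell^3)^{-n_0-3}$ with $C'$ large, the condition on $\beta$ holds at every stage, and $[G]\le1$. $\square$

**Lemma 14 (U-statistics).** *Let $F$ be a real polynomial of degree $D\le n$, with $F(\mu+h)=\sum_jF_jh^{\otimes j}$ and symmetric $F_j$. From $n$ labeled examples, $F(\mu)$ has an unbiased estimator with variance at most $\sum_{j=1}^D(2j/n)^j\|F_j\|^2$.*

*Proof.* The matrices $Z_i=y_iX_i^\top$ have mean $\mu$ and covariance at most $2I$. Use the polar form of $F$, which is the unique symmetric function of $Z_1,\dots,Z_n$ that is affine in each variable and equals $F$ on the diagonal. By uniqueness, it equals
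$$\sum_j\binom nj^{-1}\sum_{i_1<\dots<i_j}F_j\big((Z_{i_1}-\mu)\otimes\dots\otimes(Z_{i_j}-\mu)\big).$$
The terms are uncorrelated, so the variance is at most $\sum_{j\ge1}\binom nj^{-1}2^j\|F_j\|^2$. Finally, $\binom nj\ge(n/j)^j$. $\square$

**Lemma 15 (from smoothed densities to laws).** *Let $\nu$ be a law on $\mathbb R^m$ with $\int|u|\,d\nu\le C$. Put*
$$\omega_s(z)=\|\bar k_s(z-\cdot)\|_{L^{\ell'}(\nu)}+\varepsilon^m.$$
*Suppose that for all dyadic $s\in[\varepsilon,1]$ and all $|z|\le1/\varepsilon$, we have estimators with*
$$\mathbb E|\hat p_s(z)-k_s*\nu(z)|\le\frac{C\varepsilon}{\ell s}\,\omega_s(z).$$
*Then they yield a law $\hat\nu$ with $\mathbb E\,\mathcal W_1(\sigma\#\hat\nu,\sigma\#\nu)\le C\varepsilon$.*

*Proof.* We have $\omega_s\le\|\bar k_s\|_\infty^{1/\ell}(\bar k_s*\nu)^{1/\ell'}+\varepsilon^m$. Since $\varepsilon^{-1/\ell}\le e$, Hölder's inequality gives $\int_{|z|\le1/\varepsilon}\omega_s\le C$. Outside this ball, set $\hat p_s=0$; there $k_s*\nu$ has mass at most $C\varepsilon$. There are at most $C\ell$ scales, so
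$$\mathbb E\sum_ss\,\|\hat p_s-k_s*\nu\|_{L^1}\le C\varepsilon .$$
Let $\hat\nu$ minimize the sum within $\varepsilon$, over a countable dense set of laws in place of $\nu$. Then $\mathbb E\sum_ss\|k_s*(\hat\nu-\nu)\|_{L^1}\le C\varepsilon$.

Let $\phi$ be 1-Lipschitz and bounded by 2. Let $\phi_s$ be its convolution with all the kernels $k_{s'}$ for dyadic $s'\in[\varepsilon,s]$. At the smallest scale, $\|\phi-\phi_s\|_\infty\le C\varepsilon$. Each difference $\phi_s-\phi_{2s}$ is the convolution of $k_s$ with a function bounded by $Cs$, and the same holds for $\phi_1$ with $s=1$. Telescoping gives
$$\Big|\int\phi\,d(\hat\nu-\nu)\Big|\le C\varepsilon+C\sum_ss\,\|k_s*(\hat\nu-\nu)\|_{L^1}.$$
Take $\phi=\psi\circ\sigma$, where $\psi$ is 1-Lipschitz on the simplex and vanishes at one of its points. $\square$

**Completion of the proof.** Let $\nu$ be the law of $U=G(\mu)x$. By Lemmas 10 and 13, $\mathcal W_1(\sigma\#\nu,\mathbb P_h)\le C\varepsilon$. It remains to verify the hypothesis of Lemma 15.

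Fix $s$ and $z$. Let $q$ now be the Taylor polynomial at $0$ of $u\mapsto k_s(z-u)$, of degree $\lceil C'/\varepsilon^2\rceil$. For large $C'$, Lemma 11(i) bounds the $r$-th derivative of the remainder at $U$ by $(C/s)^r\varepsilon^{m+2}$ in $L^8$. With (4), this gives
$$\|\nabla^rq(U)\|_{L^{\ell'}}\le(C/s)^r\omega_s(z).$$

The polynomial $F(\cdot)=\mathbb E\,q(G(\cdot)x)$ is known to us and has degree $D\le C\Lambda/\varepsilon^2$. It satisfies
$$|F(\mu)-k_s*\nu(z)|\le\varepsilon^{m+2}\le\varepsilon\,\omega_s(z)/(\ell s).$$
Let $\hat p_s(z)$ be the estimator of $F(\mu)$ from Lemma 14.

Since $[G]\le1$, we have $\sum_{j_1+\dots+j_r=j}\prod_l\|G_{j_l}\|_{S_4}\le\rho^{-j}$, where the sum is over positive indices. Expanding $q$ around $U$ and applying Lemma 12(i) gives
$$\|F_j\|\le\omega_s(z)\,\rho^{-j}\sum_{r=1}^j\Big(\frac{C\ell}{s^2r}\Big)^{r/2}.$$
For $r\le j\le D$, we have $j^j/r^r\le(eD)^{j-r}$. So the standard deviation of $\hat p_s(z)$ is at most
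$$\omega_s(z)\sum_{r\ge1}\Big(\frac{C\ell}{n\rho^2s^2}\Big)^{r/2}\ \sum_{i\ge0}\Big(\frac{CD}{n\rho^2}\Big)^{i/2}.$$
This is at most $\varepsilon\,\omega_s(z)/(\ell s)$ once $n\rho^2\ge C''(D+\ell^3/\varepsilon^2)$. Since $\rho^{-2}=\Lambda^2\sqrt d$, this condition holds for
$$n\ge\sqrt d\,\varepsilon^{-2}\exp(C\log^2\ell).$$
Lemma 15 now applies, and we output $\sigma\#\hat\nu$. The failure event of Lemma 10 adds at most $C\varepsilon$ to the expected error. $\square$

### C.2 Proof of Theorem 4

Write $f^T=\big(\frac{1+\xi}2,\frac{1-\xi}2\big)$. Then $LS(S,T)=\mathbb E|\xi(X)|$, and a logit $u$ corresponds to $\xi=\tanh(u/2)$.

**(i) and (iii).** Let $X$ be standard Gaussian. We compare $\xi=0$ with $\xi(x)=\psi(\langle v,x\rangle)$, where $v$ is uniform on $\{\pm d^{-1/2}\}^d$. Let $Z\sim N(0,1)$ and $0<\gamma\le1/2$.

- For (i), take $\psi(z)=\tanh(\gamma z)$ and put $j=1$.
- For (iii), take $\psi(z)=\tanh(\gamma(|z|-b))$ and put $j=2$. The intermediate value theorem gives $b\in[0,3]$ with $\mathbb E\psi(Z)=0$. The function $|z|$ is a sum of two ReLU units.

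In both cases $\mathbb E|\psi(Z)|\ge c\gamma$ and $\mathbb E\psi(Z)^2\le C\gamma^2$, and the Hermite coefficients of $\psi$ vanish below degree $j$. For $n$ labeled examples, the $\chi^2$ divergence of the mixture from the null therefore satisfies
$$1+\chi^2=\mathbb E_{v,v'}\Big(1+\mathbb E_X\,\psi(\langle v,X\rangle)\psi(\langle v',X\rangle)\Big)^n\le\mathbb E\exp\big(Cn\gamma^2|\langle v,v'\rangle|^j\big).$$
The variable $\sqrt d\,\langle v,v'\rangle$ is 1-sub-Gaussian. So the right side is at most 2 when $n\gamma^2\le c\,d^{j/2}$. The total variation distance is then at most $1/2$, and every estimator has worst-case expected error at least $c\gamma/4$. Take $\gamma=C\varepsilon$.

**(ii).** Let $X$ be uniform on the $d$ basis vectors, and let $\xi$ take the value $\theta_i\in[-\frac12,\frac12]$ at the $i$-th one. This is a softmax head with logits bounded by $\log3<2$.

Choose an even $D\ge4$ of order $1/\varepsilon$ such that the moment-matching measures $\pi_0,\pi_1$ have means of $|\theta|$ at least $10\varepsilon$ apart. Under hypothesis $b\in\{0,1\}$, draw the $\theta_i$ independently from $\pi_b$. Then $LS=d^{-1}\sum_i|\theta_i|$ is within $\varepsilon$ of its mean with probability tending to 1 as $d\to\infty$.

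Put $n=\lfloor d^{1-3/D}\rfloor$. Give the estimator a Poisson sample of mean $2n$, which has at least $n$ examples with probability tending to 1. The counts $N_\pm$ of the two labels at each basis vector are independent Poisson variables with means $\lambda(1\pm\theta)/2$, where $\lambda=2n/d$.

Their likelihood ratio against $\theta=0$ is $L_\theta=(1+\theta)^{N_+}(1-\theta)^{N_-}$, and $\mathbb E_0L_\theta L_{\theta'}=e^{\lambda\theta\theta'}$. For large $d$ we have $\lambda\le1$, and hence
$$\Big\|\int L_\theta\,d(\pi_1-\pi_0)\Big\|_{L^2}^2=\sum_{j>D}\frac{\lambda^j}{j!}\Big(\int\theta^j\,d(\pi_1-\pi_0)\Big)^2\le\lambda^{D+1}.$$
The total variation distance between the two mixtures is thus at most $d\lambda^{(D+1)/2}$, which tends to 0. For large $d$, every estimator therefore has expected error at least $\varepsilon$ under one of the two priors. Since $3/D=O(\varepsilon)$, this proves (ii). $\square$
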